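# HOW MUCH SMOOTHING CAN SPEED UP THE UNIFORM CONVERGENCE OF A FAMILY OF EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Countably many continuous marginal distribution functions of a stochastic process are estimated from $n$ independent copies, each by Yamato's estimator with a non-random kernel. Let $\varepsilon_n$ be the expected error, uniform in both the argument and the index, and let $\delta_n$ be the same quantity for the empirical distribution functions. We prove that $\varepsilon_n\ge c\,\delta_n^{4/3}$ when the kernels are distribution functions, and that $\varepsilon_n\ge c\,\delta_n^{2}$ for all bounded right-continuous kernels, with an absolute constant $c>0$. Examples show that both exponents are exact. Thus such smoothing can improve the rate by a power of $n$, but it cannot give uniform convergence in mean where the Glivenko–Cantelli theorem fails. For the linear projections of a distribution on $\mathbb R^d$ which vanishes on hyperplanes, the gain is at most an absolute constant factor. For joint distribution functions, an example shows that no comparison of this kind holds uniformly in the dimension.

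## 1. Introduction.

Let $T$ be a non-empty countable set and let $X=(X(t))_{t\in T}$ be a real stochastic process. Throughout, the distribution function $F_t$ of $X(t)$ is assumed continuous for each $t$. Nothing is assumed about the dependence among the coordinates. From independent copies $X_1,X_2,\dots$ of $X$ we form

$$F^*_{n,t}(x)=\frac1n\sum_{j=1}^n e_0(x-X_j(t)),\qquad F_{n,t}(x)=\frac1n\sum_{j=1}^n W_{n,t}(x-X_j(t)),\tag{1.1}$$

where $e_0$ is the indicator of $[0,\infty)$. The *kernel* $W_{n,t}$ is a bounded right-continuous function. It may depend on $n$, on $t$ and on the law of $X$, but not on the sample. We call it *proper* if it is a distribution function. With $\|\cdot\|$ the supremum norm, put

$$D_n^*=\sup_t\|F^*_{n,t}-F_t\|,\qquad D_n=\sup_t\|F_{n,t}-F_t\|,\qquad \delta_n=ED_n^*,\qquad \varepsilon_n=ED_n .$$

By right-continuity the suprema may be taken over countable sets.

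For a single index and proper kernels, Yamato [17] proved that $D_n\to0$ with probability one if and only if the kernels converge weakly to $e_0$. One of his proofs deduces the convergence from the Glivenko–Cantelli theorem. For infinite $T$ that theorem may fail, or may hold at a rate slower than $n^{-1/2}$. We ask how far Yamato's estimator can then go beyond it.

For a single distribution function, Winter [16] studied rates of uniform convergence, and Reiss [12] and Chacón, Monfort and Tenreiro [2] studied gains in squared error. For families, the unsmoothed error $D_n^*$ was treated by Kuelbs, Kurtz and Zinn [9] and by Bartl and Mendelson [1]. Limit theorems for smoothed empirical measures on general classes were given by Yukich [18]. Giné and Nickl [6] and Radulović and Wegkamp [11] proved uniform central limit theorems for smoothed empirical measures on classes where the unsmoothed theorem fails. Smoothing can also restore a uniform law of large numbers: a density estimator which is consistent in $L^1$ converges uniformly over all Borel sets. We know of no earlier general converse which bounds $\delta_n$ in terms of $\varepsilon_n$.

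The closest work in method is that of Koltchinskii and Panchenko [8]. They use ramp functions and the contraction principle to bound the Lévy distance between empirical and true distribution functions, uniformly over a class, by the square root of a Rademacher average. We borrow this device in Lemma 4.

We use the following notation. For a bounded Borel function $u$ and a distribution function $G$, let

$$(u\star G)(x)=\int u(x-y)\,dG(y),\qquad Q(G,r)=\sup_x\,[G(x+r)-G(x)].$$

Then $\|u\star G\|\le\|u\|$ and $(u\star G)\star H=(u\star H)\star G$. In particular $F_{n,t}=W_{n,t}\star F^*_{n,t}$. The law of $X$ and the empirical measure are $P$ and $P_n$, and $Pg=\int g\,dP$. The variables $\sigma_1,\sigma_2,\dots$ are independent symmetric signs, independent of everything else. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity.

In section 2 we show that a proper kernel with small bias must be highly concentrated.

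In section 3 we prove, for every $n$, that

$$\varepsilon_n\ge(\delta_n/24)^2\quad\text{for all kernels},\qquad \varepsilon_n\ge(\delta_n/160)^{4/3}\quad\text{for proper kernels},$$

and we extend Yamato's necessary and sufficient condition to families.

In section 4 we construct processes for which these orders are attained for all $n$. One of them has standard normal marginals and $\delta_n\asymp n^{-3/8}$, while a normal kernel gives $\varepsilon_n\asymp n^{-1/2}$.

In section 5 we treat half-spaces and joint distribution functions in $\mathbb R^d$.

## 2. Bias and concentration of the kernel.

Until Theorem 2 the sample size is fixed, and we write $W_t$, $F_t^*$, $\varepsilon$, $\delta$ without the index $n$. We may assume $\varepsilon<\infty$.

The first lemma shows that the kernel can be exchanged for $F_t$ itself. Its last assertion is an analogue of Devroye's bound [3] for density estimators.

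**LEMMA 1.** *For arbitrary kernels,*

$$\sup_t\|W_t\star F_t-F_t\|\le\varepsilon.\tag{2.1}$$

*If $K_t=W_t$ for all $t$, or if $K_t=F_t$ for all $t$, then*

$$E\sup_t\|K_t\star F_t^*-K_t\star F_t\|\le2\varepsilon.\tag{2.2}$$

*Moreover,*

$$n^{-1/2}\le32\,\varepsilon.\tag{2.3}$$

PROOF. Since $EF_{n,t}(x)=(W_t\star F_t)(x)$, Jensen's inequality gives (2.1). The triangle inequality then gives (2.2) for $K_t=W_t$. For $K_t=F_t$ we use the identity

$$F_t\star F_t^*-F_t\star F_t=(F_t-W_t\star F_t)\star F_t^*+(W_t\star F_t^*-F_t)\star F_t .$$

The two terms on the right have norms at most $\varepsilon$ and $D_n$.

For (2.3), fix $t$ and choose $a,b$ with $F_t(a)=1/4$ and $F_t(b)=3/4$. Put $\xi_j=F_t(a+b-X_j(t))$, and let the $\xi_j'$ be independent copies. Each of the events $\xi_1\ge3/4$ and $\xi_1\le1/4$ has probability at least $1/4$. Hence

$$E|\xi_1-\xi_1'|=2\int\Pr(\xi_1>u)\Pr(\xi_1\le u)\,du\ge\frac3{16}.$$

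By (2.2), symmetrization, Khintchine's inequality with constant $2^{-1/2}$ and the Cauchy–Schwarz inequality,

$$2\varepsilon\ge\frac1{2n}E\Big|\sum_j\sigma_j(\xi_j-\xi_j')\Big|\ge\frac1{2\sqrt2\,n}E\Big(\sum_j(\xi_j-\xi_j')^2\Big)^{1/2}\ge\frac3{32\sqrt{2n}} .$$

This implies (2.3). ∎

The next lemma is an inequality of Landau type for the operator $u\mapsto u\star W-u$. Its proof uses Hájek's projection [7].

**LEMMA 2.** *Let $F$ and $W$ be distribution functions with $\|F\star W-F\|\le\varepsilon$, where $\varepsilon>0$. If $Y$ has distribution function $W$, then $\operatorname{Var}F(x-Y)\le4\varepsilon$ for every $x$.*

PROOF. Fix $x$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, with partial sums $S_k$ and $S_0=0$. For a bounded Borel function $u$ put

$$u^{[k]}(z)=Eu(z-S_k),\qquad \nu(u)=(\operatorname{Var}u(x-Y))^{1/2}.$$

Then $\nu$ is a seminorm. For $1\le i\le k$ we have $E[u(x-S_k)\mid Y_i]=u^{[k-1]}(x-Y_i)$. After centering, these are the projections of $u(x-S_k)$ on $k$ mutually orthogonal subspaces of $L^2$. Bessel's inequality gives

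$$k\,\nu(u^{[k-1]})^2\le\operatorname{Var}u(x-S_k).\tag{2.4}$$

Put $v=F-F\star W$. The right side of (2.4) is at most $\varepsilon^2$ for $u=v$, and at most $1/4$ for $u=F$. For every integer $m\ge0$ we have $F=\sum_{k=1}^m v^{[k-1]}+F^{[m]}$, and therefore

$$\nu(F)\le\sum_{k=1}^m\frac{\varepsilon}{\sqrt k}+\frac1{2\sqrt{m+1}}\le2\varepsilon\sqrt m+\frac1{2\sqrt{m+1}} .$$

For $m=\lfloor1/(4\varepsilon)\rfloor$ each of the last two terms is at most $\sqrt\varepsilon$. ∎

**LEMMA 3.** *In Lemma 2 suppose also that $F$ is continuous. Let $r>0$ and $q=Q(F,r)$. Then*

$$Q(W,r)\ge\frac{3q/4-2\varepsilon}{q+8\sqrt\varepsilon}.$$

PROOF. Let $Z$ have distribution function $F$ and be independent of $Y$. Fix $x$, put $c=EF(x-Y)$, and consider the events

$$A=\{|F(x-Y)-c|\le4\sqrt\varepsilon\},\qquad B=\{x<Z+Y\le x+r\}.$$

By Lemma 2 and Chebyshev's inequality, $\Pr(A^c)\le1/4$. Conditioning on $Y$ gives $\Pr(B\cap A^c)\le q/4$.

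On $B$ we have $F(x-Y)\le F(Z)\le F(x-Y)+q$. Hence on $B\cap A$ the uniform variable $F(Z)$ lies in the fixed interval $[c-4\sqrt\varepsilon,\ c+4\sqrt\varepsilon+q]$. Conditioning on $Z$ gives

$$\Pr(B\cap A)\le(q+8\sqrt\varepsilon)\,Q(W,r).$$

Finally $\Pr(B)\ge F(x+r)-F(x)-2\varepsilon$. We combine the three bounds and take the supremum over $x$. ∎

## 3. Lower bounds and uniform convergence.

We need three standard inequalities; see Lemma 6.3 and Theorem 4.12 of [10], and section 2.3 of [15]. For a countable uniformly bounded class $\mathcal G$ of measurable functions put

$$R(\mathcal G)=E\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\sigma_jg(X_j)\Big|,\qquad \Delta(\mathcal G)=E\sup_{g\in\mathcal G}|P_ng-Pg| .$$

If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then

$$\Delta(\mathcal G)\le2R(\mathcal G),\qquad R(\mathcal G)\le2\Delta(\mathcal G)+n^{-1/2}\sup_g|Pg|,\qquad R(\varphi\circ\mathcal G)\le2L\,R(\mathcal G).\tag{3.1}$$

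**LEMMA 4.** *Let $K_t=F_t$ for all $t$, or let the kernels be proper and $K_t=W_t$ for all $t$. Let $0<\eta<1/2$ and $\kappa>0$. Suppose that whenever $F_t(b)-F_t(a)=\eta$ there is a $y$ with*

$$K_t(y+b-a)-K_t(y)\ge\kappa.\tag{3.2}$$

*Then*

$$\delta\le\eta+144\,\varepsilon/\kappa.\tag{3.3}$$

*Moreover, there is a countable class $\Psi$ of functions with values in $[0,1]$ such that $R(\Psi)\le72\varepsilon/\kappa$, and such that for every $t$ and every rational $x$ the indicator of $\{X(t)\le x\}$ is within $\eta$ of a member of $\Psi$ in $L^1(P)$.*

PROOF. We make a countable list of triples $(t,a,b)$ with $F_t(b)-F_t(a)=\eta$. For each $t$ and each rational $x$, we list one triple with $a=x$ if $F_t(x)<1-\eta$, and one with $b=x$ if $F_t(x)>\eta$. This is possible by continuity, and at least one of the two cases occurs.

For each listed triple choose $y$ as in (3.2), and define for $z\in\mathbb R^T$

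$$g(z)=K_t(y+b-z(t))-K_t(y),\qquad \psi(z)=\min\{1,\ g(z)^+/\kappa\}.$$

Since $K_t$ is non-decreasing, $g(z)\ge\kappa$ when $z(t)\le a$, and $g(z)\le0$ when $z(t)\ge b$. Hence

$$1\{z(t)\le a\}\le\psi(z)\le1\{z(t)\le b\}.\tag{3.4}$$

Let $\mathcal G$ and $\Psi$ be the classes of these functions $g$ and $\psi$. The approximation property follows from (3.4).

We have $|g|\le1$ and $P_ng-Pg=(K_t\star F_t^*-K_t\star F_t)(y+b)$. Thus (2.2), (2.3) and (3.1) give

$$R(\mathcal G)\le36\varepsilon,\qquad R(\Psi)\le72\varepsilon/\kappa,\qquad \Delta(\Psi)\le144\varepsilon/\kappa .$$

Put $H=\sup_\Psi|P_n\psi-P\psi|$ and let $x$ be rational. If $F_t(x)<1-\eta$, the triple with $a=x$ gives

$$F_t^*(x)\le P_n\psi\le P\psi+H\le F_t(x)+\eta+H.$$

If $F_t(x)\ge1-\eta$, the same bound on $F_t^*(x)$ is trivial. In the same way the triples with $b=x$ give $F_t^*(x)\ge F_t(x)-\eta-H$. Therefore $D_n^*\le\eta+H$, and (3.3) follows. ∎

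**THEOREM 1.** *Let $X$ be any process with countable index set and continuous marginal distribution functions. For every $n$ and all non-random kernels,*

$$\varepsilon_n\ge\max\Big\{\Big(\frac{\delta_n}{24}\Big)^2,\ \frac1{32\sqrt n}\Big\}.\tag{3.5}$$

*If the kernels are proper, then also*

$$\varepsilon_n\ge\Big(\frac{\delta_n}{160}\Big)^{4/3}.\tag{3.6}$$

PROOF. The second bound in (3.5) is (2.3). For the first we may assume $24\sqrt\varepsilon<1$, because $\delta\le1$. Apply Lemma 4 with $K_t=F_t$ and $\kappa=\eta=12\sqrt\varepsilon$. Condition (3.2) holds with $y=a$, and (3.3) becomes $\delta\le24\sqrt\varepsilon$.

For (3.6) we may assume $160\,\varepsilon^{3/4}<1$, so that $\varepsilon^{1/4}<1/5$. Put $\eta=48\,\varepsilon^{3/4}$. Then $8\varepsilon<\eta<1/2$. Suppose that $F_t(b)-F_t(a)=\eta$, so that $q=Q(F_t,b-a)\ge\eta$. By (2.1) and Lemma 3,

$$Q(W_t,b-a)>\frac{q/2}{q+8\sqrt\varepsilon}\ge\frac{\eta}{2\eta+16\sqrt\varepsilon}.$$

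Thus (3.2) holds for $K_t=W_t$ with $1/\kappa=2+\varepsilon^{-1/4}/3$. Now (3.3) gives

$$\delta\le96\,\varepsilon^{3/4}+288\,\varepsilon\le160\,\varepsilon^{3/4}.\qquad∎$$

**THEOREM 2.** *Let $X$ be as in Theorem 1, and let the kernels be non-random and proper. The following are equivalent.*

(a) *$D_n\to0$ with probability one.*

(b) *$D_n\to0$ in probability.*

(c) *$D_n^*\to0$ with probability one, and $\sup_t\|W_{n,t}\star F_t-F_t\|\to0$.*

PROOF. Clearly (a) implies (b). If (b) holds, then $\varepsilon_n\to0$ because $D_n\le1$. By (2.1) the second condition in (c) holds, and by Theorem 1 we have $\delta_n\to0$. Changing one observation changes $D_n^*$ by at most $1/n$. The bounded differences inequality gives $\Pr(D_n^*>\delta_n+u)\le e^{-2nu^2}$ for $u>0$, and the Borel–Cantelli lemma yields (c). Finally (c) implies (a), since

$$D_n\le D_n^*+\sup_t\|W_{n,t}\star F_t-F_t\|.\qquad∎$$

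When $T$ has one element, the first condition in (c) always holds. The second is then equivalent to weak convergence of the kernels to $e_0$, by Lemma 1 of [17] and Pólya's theorem. This case is Yamato's theorem.

## 4. Attainment of the bounds.

The idea is to let the index $t$ move a fraction $\delta$ of the observations through a distance of order $\delta$. This changes the empirical distribution function by $\delta$. It changes an estimator with bandwidth $h$ by only about $\delta^2/h$, and balancing this against a bias $h^2$ gives $\delta^{4/3}$. The construction below does this for all sample sizes at once.

Let $F$ have a symmetric Lipschitz density $f$ with $f(0)>0$. Fix $0<\alpha\le1/2$ and put $\beta=\alpha/(1-\alpha)\le1$. Let $Z$ have distribution function $F$, and put

$$U=2F(|Z|)-1,\qquad s=\operatorname{sign}Z .$$

Then $U$ is uniform on $(0,1)$, and $s$ is a symmetric sign independent of $|Z|$. Since $f$ is continuous and $f(0)>0$, there is a constant $C_0$ with

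$$|Z|\le C_0U\qquad\text{whenever } U\le1/2.\tag{4.1}$$

Let $m$ run through $1,2,4,8,\dots$, and put $b_m=m^{-\beta}/2$. Call the intervals $((i-1)m^{-16},\,im^{-16}]$, $1\le i\le m^{16}$, the *$m$-cells*. These partitions are nested. Let $\mathcal A_m$ consist of the intersections of $(0,b_m]$ with unions of at most $m$ of the $m$-cells. Put $T=\bigcup_m\mathcal A_m$, and for $A\in T$ define

$$X(A)=\begin{cases}-Z&\text{if }U\in A,\\ \ \ Z&\text{if }U\notin A.\end{cases}\tag{4.2}$$

The set $T$ is countable and contains $\emptyset$. Every $X(A)$ has distribution function $F$.

**LEMMA 5.** *For the process (4.2), $\delta_n\asymp n^{-\alpha}$. If one kernel $W$, with finite total variation $V$ and Lipschitz constant $L$, is used for all indices, then*

$$\varepsilon_n\le\|W\star F-F\|+C\,(Vn^{-1/2}+Ln^{-2\alpha}),\tag{4.3}$$

*where $C$ depends only on $F$.*

PROOF. Write $Z_j,U_j,s_j$ for the sample, and $F_A^*$ for $F^*_{n,A}$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

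$$E\|F^*_\emptyset-F\|\le Cn^{-1/2}.\tag{4.4}$$

By Fubini's theorem, any two distribution functions $G,H$ satisfy

$$\|W\star G-W\star H\|\le V\|G-H\|.\tag{4.5}$$

We compare $F^*_A$ with $F^*_\emptyset$ by means of the identity

$$F_A^*(x)-F_\emptyset^*(x)=\frac1n\sum_{j:\,U_j\in A}s_j\,1\{-|Z_j|\le x<|Z_j|\}.\tag{4.6}$$

*The case $m\le n^{1/4}$.* For an $m$-cell $I$, let $N_I$ be the number of $U_j$ in $I\cap(0,b_m]$. Let $R_I$ be the supremum over $x$ of the absolute value of the sum in (4.6), without the factor $1/n$, for $A=I\cap(0,b_m]$.

Condition on the $|Z_j|$ and arrange them in decreasing order. Then $R_I$ is at most the largest absolute partial sum of $N_I$ independent signs. Doob's inequality gives

$$ER_I^4\le3(4/3)^4EN_I^2\le10\,(nm^{-16}+n^2m^{-32}).$$

Summing over the $m^{16}$ cells and taking the fourth root, we get $E\max_IR_I\le2(n^{1/4}+n^{1/2}m^{-4})$. Each $A\in\mathcal A_m$ involves at most $m$ cells. Summing over powers of two,

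$$E\max_{m\le n^{1/4}}\max_{A\in\mathcal A_m}\|F_A^*-F_\emptyset^*\|\le\sum_{m\le n^{1/4}}\big(2mn^{-3/4}+2m^{-3}n^{-1/2}\big)\le7n^{-1/2}.\tag{4.7}$$

*The case $m>n^{1/4}$.* Let $m_0$ be the least such $m$, and let $B$ be the event that no two $U_j$ lie in the same $m_0$-cell. Then $\Pr(B^c)\le n^2m_0^{-16}\le n^{-2}$.

Put $\mu=n^{1-\alpha}$, so that $\mu^{-\beta}=n^{-\alpha}$. Let $N$ be the number of $U_j$ in $(0,n^{-\alpha}]$, so that $EN=\mu$. For $A\in\mathcal A_m$ let $N_A$ be the number of $U_j$ in $A$.

If $m\le\mu$, then on $B$ we have $N_A\le m\le\mu$ and $N_Ab_m\le m^{1-\beta}\le\mu n^{-\alpha}$. If $m>\mu$, then $b_m\le n^{-\alpha}$, so that $N_A\le N$ and $N_Ab_m\le Nn^{-\alpha}$. By (4.1), each of the $N_A$ reflected observations moves by at most $2C_0b_m$. Hence on $B$, for all $m>n^{1/4}$ and all $A\in\mathcal A_m$,

$$\|F_A^*-F_\emptyset^*\|\le\frac{\mu+N}n,\qquad \|W\star F_A^*-W\star F_\emptyset^*\|\le2C_0L\,n^{-\alpha}\,\frac{\mu+N}n.\tag{4.8}$$

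The right sides have expectations $2n^{-\alpha}$ and $4C_0Ln^{-2\alpha}$. On $B^c$ the left sides are at most $1$ and $V$. Together with (4.4), (4.5) and (4.7), this proves (4.3) and $\delta_n=O(n^{-\alpha})$.

*The lower bound for $\delta_n$.* Let $n\ge2$, and take the power of two with $\mu\le m<2\mu$. Then $m>n^{1/4}$. The number $M$ of indices $j$ with $s_j=1$ and $U_j\le b_m$ is binomial with mean $nb_m/2\in[\mu/8,\mu/4]$. With probability tending to one, $B$ occurs and $\mu/16\le M\le m$.

In that case the cells of these $M$ observations define a set $A\in\mathcal A_m$ which contains no other $U_j$. By (4.6),

$$2D_n^*\ge F_A^*(0)-F_\emptyset^*(0)=M/n\ge n^{-\alpha}/16 .$$

Since $\delta_n>0$ for every $n$, it follows that $\delta_n\asymp n^{-\alpha}$. ∎

**THEOREM 3.** *Let $0<\alpha\le1/2$, and let $F$ have a symmetric Lipschitz density which is positive at zero. The process (4.2) has all marginals equal to $F$, and $\delta_n\asymp n^{-\alpha}$.*

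(i) *With $\Phi$ the standard normal distribution function, the proper kernels $W_{n,t}(x)=\Phi(n^{2\alpha/3}x)$ give*

$$\varepsilon_n\asymp\max\{\delta_n^{4/3},\,n^{-1/2}\}.$$

(ii) *If $F$ has the density $(1-\cos x)/(\pi x^2)$, the kernel $W_{n,t}(x)=2F(2x)-F(x)$ gives*

$$\varepsilon_n\asymp\max\{\delta_n^{2},\,n^{-1/2}\}.$$

PROOF. The lower bounds are given by Theorem 1.

For (i) put $h=n^{-2\alpha/3}$. Since $f$ is Lipschitz and the normal law has mean zero, Taylor's formula gives $\|W\star F-F\|=O(h^2)$. Also $V=1$ and $L\le1/h$. Hence (4.3) gives $\varepsilon_n=O(n^{-4\alpha/3}+n^{-1/2})$.

In (ii) the characteristic function of $F$ is $(1-|u|)^+$, so the density is Lipschitz. The derivative of $W$ is the de la Vallée Poussin kernel. It is bounded and integrable, and its Fourier transform $2(1-|u|/2)^+-(1-|u|)^+$ equals one on $[-1,1]$. Thus $W\star F=F$, and (4.3) gives $\varepsilon_n=O(n^{-2\alpha}+n^{-1/2})$. ∎

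So neither exponent in Theorem 1 can be lowered. In particular, $\varepsilon_n=O(n^{-1/2})$ forces $\delta_n=O(n^{-3/8})$ for proper kernels and $\delta_n=O(n^{-1/4})$ for arbitrary kernels, and both rates occur.

## 5. Estimation in several dimensions.

A distribution on $\mathbb R^d$ can be estimated uniformly over half-spaces or over orthants. The first problem is a case of (1.1), and we begin with it.

We use the following result; see Tyler [14] and Dümbgen and Tyler [4]. If a random vector $\zeta$ in $\mathbb R^p$ lies in each proper linear subspace with probability zero, then there is an invertible matrix $B$ such that $u=B\zeta/|B\zeta|$ satisfies $Euu^\top=I/p$. The use of this normalization for half-spaces goes back to Forster [5].

**LEMMA 6.** *Let $P$ be a probability measure on $\mathbb R^d$ which vanishes on every affine hyperplane. There are at least $e^{(d+1)/200}$ half-spaces with rational coefficients such that $P(H\triangle H')>1/16$ for any two of them.*

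PROOF. Let $\xi$ have law $P$. Put $p=d+1$ and $\zeta=(\xi,1)$, and take $u$ as above. For $g\in\mathbb R^p$ put $h_g=\operatorname{sign}\langle g,u\rangle$. The norm of $\langle g,u\rangle$ in $L^2(P)$ is $|g|/\sqrt p$.

Fix $g_0$ and put $v=P(h_{g_0}u)$, so that $|v|\le p^{-1/2}$. Define

$$\Theta(g)=P|\langle g,u\rangle|-\langle g,v\rangle-\frac{|g|}{2\sqrt p}=P\big[(h_g-h_{g_0})\langle g,u\rangle\big]-\frac{|g|}{2\sqrt p}.$$

If $\|h_g-h_{g_0}\|_{L^2(P)}\le1/2$, then $\Theta(g)\le0$. The function $\Theta$ has Lipschitz constant at most $5/(2\sqrt p)$. For a standard normal vector $\Gamma$ we have $E\Theta(\Gamma)\ge\sqrt{2/\pi}-1/2>1/4$. Gaussian concentration therefore gives

$$\Pr\big(\|h_\Gamma-h_{g_0}\|_{L^2(P)}\le1/2\big)\le e^{-p/200}.$$

For almost every $g$, the set $\{h_g=1\}$ is a half-space of $\mathbb R^d$. As long as fewer than $e^{p/200}$ such vectors have been chosen, the last bound lets us choose another whose sign function is at distance more than $1/2$ from all the earlier ones. The corresponding half-spaces satisfy $4P(H\triangle H')>1/4$. Their boundaries are null sets, so a small perturbation makes the coefficients rational and preserves these strict inequalities. ∎

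**PROPOSITION 1.** *Let $\xi$ be a random vector in $\mathbb R^d$ whose law vanishes on every affine hyperplane, and let $X(t)=\langle t,\xi\rangle$ for $t\in\mathbb Q^d\setminus\{0\}$. There are absolute constants $c,c'>0$ such that for every $n$ and all non-random kernels,*

$$\varepsilon_n\ge c\min\{1,\sqrt{d/n}\}\ge c'\delta_n .$$

PROOF. The second inequality is the Vapnik–Chervonenkis bound $\delta_n\le C\sqrt{d/n}$; see sections 2.6 and 2.14 of [15].

For the first, apply Lemma 4 with $K_t=F_t$ and $\kappa=\eta=1/64$. This gives a class $\Psi$ with $R(\Psi)\le C\varepsilon_n$. Put

$$\ell=\min\{(d+1)/200,\ n/10^4\},\qquad M=\lceil e^\ell\rceil .$$

Approximating the half-spaces of Lemma 6, we find $\psi_1,\dots,\psi_M\in\Psi$ with $P|\psi_i-\psi_k|>1/32$ for $i\ne k$. By Hoeffding's inequality, the probability that $P_n|\psi_i-\psi_k|<1/64$ for some $i\ne k$ is at most

$$e^{2\ell}e^{-n/2048}\le e^{-n/4000}\le e^{-1/4000}.$$

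Outside this event, the vectors $(\psi_i(X_j))_{j\le n}\in[0,1]^n$ are at Euclidean distance at least $\sqrt n/64$ from each other.

Talagrand's minoration ([13], section 6.4) states that if $v_1,\dots,v_M\in[-1,1]^n$ have mutual distances at least $a$, then

$$E\max_i\sum_j\sigma_jv_{ij}\ge c_0\min\{a\sqrt{\log M},\ a^2\}$$

for an absolute constant $c_0>0$. Applying it conditionally on the sample, we obtain $R(\Psi)\ge c_1\min\{\sqrt{\ell/n},1\}$ with $c_1>0$ absolute. The assertion follows. ∎

For orthants the situation is different. For a sample $X_1,\dots,X_n$ in $\mathbb R^d$, let $F_n^*$ be the joint empirical distribution function. Let $F_n(x)=n^{-1}\sum_jW(x-X_j)$, where $W$ is a distribution function on $\mathbb R^d$.

**PROPOSITION 2.** *For every integer $M\ge3$ there are $d$, $n$ and continuous distribution functions $F$ and $W$ on $\mathbb R^d$ such that, for a sample of size $n$ from $F$,*

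$$E\|F_n-F\|\le\frac5M,\qquad\text{while}\qquad\|F_n^*-F\|\ge1-\frac1M\quad\text{with probability one.}$$

PROOF. Put $L=M^{M+2}$, $k=ML$ and $n=\binom kL$. For $z\in\{0,1\}^k$ let $|z|$ be the number of ones, and define

$$S=\{z\in\{0,1\}^k:\ L\le|z|<L+M\},\qquad \pi(z)=\frac1{M\binom k{|z|}}\quad(z\in S).$$

Then $\pi$ is a probability on $S$. In this range the ratios of consecutive binomial coefficients lie in $[1,M]$. Hence

$$\pi(z)\le\frac1{Mn},\qquad \#S\le M^Mn.\tag{5.1}$$

We first work on $\mathbb Z^k\times\mathbb R$, with the product of counting and Lebesgue measures. Let $(\zeta_j,U_j)$, $j\le n$, be a sample from the density $f(z,u)=\pi(z)$ on $S\times[0,1]$. Let $w(z,u)=M/k$ if $z$ is one of the $k$ standard basis vectors and $0\le u\le1/M$, and let $w=0$ otherwise. Put

$$\hat f(z,u)=\frac1n\sum_jw(z-\zeta_j,u-U_j),\qquad \bar f=E\hat f .$$

If $z\in S$, $|z|=r+1>L$ and $1/M\le u\le1$, then

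$$\bar f(z,u)=\frac{r+1}{kM\binom kr}=\frac{k-r}k\,\pi(z)\ge\Big(1-\frac2M\Big)f(z,u).$$

The rest of $S\times[0,1]$ has $f$-mass at most $2/M$. Thus $\int(f-\bar f)^+\le4/M$.

Since $w\le M/k$, we have $\operatorname{Var}\hat f\le M\bar f/(nk)$ at each point. By the Cauchy–Schwarz inequality and (5.1),

$$E\int_{S\times[0,1]}|\hat f-\bar f|\le\Big(\frac{M\,\#S}{nk}\Big)^{1/2}\le\frac1M .$$

So the total variation distance $\int(f-\hat f)^+$ has expectation at most $5/M$.

Now let $d=\#S$, and define a linear map $\Lambda:\mathbb R^k\times\mathbb R\to\mathbb R^S$ by

$$\Lambda(v,u)_z=\sum_{i=1}^k(2z_i-1)v_i+\frac u2 .$$

Let $F$ and $W$ be the distribution functions of the images of $f$ and $w$, and put $X_j=\Lambda(\zeta_j,U_j)$. Both $F$ and $W$ are continuous, because their one-dimensional marginals are. By linearity, $F_n$ is the distribution function of the image of $\hat f$. Hence $E\|F_n-F\|\le5/M$.

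For $v\in S$, the sum in the definition of $\Lambda(v,u)_z$ equals $|z|$ minus the Hamming distance between $z$ and $v$. Put $x_z=|z|+1/2$ if $z\in\{\zeta_1,\dots,\zeta_n\}$, and $x_z=|z|-1/2$ otherwise. For $(v,u)\in S\times[0,1]$, the inequality $\Lambda(v,u)\le x$ then holds in every coordinate exactly when $v\in\{\zeta_1,\dots,\zeta_n\}$. Therefore $F_n^*(x)=1$, while $F(x)\le1/M$ by (5.1). ∎

Thus Theorem 1 has no analogue for joint distribution functions with constants independent of the dimension. In Proposition 2 the law and the sample size both depend on $M$. We have not decided whether, for one fixed law on $\mathbb R^\infty$, the smoothed joint distribution function can be uniformly consistent when the empirical one is not.
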